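\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,enumerate,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{\bf A Sharp Stability Threshold for\\ Approximate Operator Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Approximate operator inversion (AOI) estimates average effects in nonlinear panels with a bias that is small if either the effect or the fixed-effect distribution is smooth. We ask whether its variance is protected in the same way, and show that it is not. In regular analytic models, the variance grows exponentially along a subsequence of panel lengths $T$ unless the effect is real-analytic, even when the prior is correct. In the static logit model with bounded covariates, the exact growth rate of the standard deviation is $\max\{1,K\rho\}$, where $\rho$ is the approximation rate of the effect and $K\in(1,2]$ is an explicit constant of the design. For the treatment effect of stayers, the threshold $K\rho=1$ is an odds ratio of nine. Below it, AOI attains the root-$n$ rate with asymptotically the fewest periods possible. Above it, AOI is not root-$n$ consistent along any sequence $n,T\to\infty$, and every root-$n$ estimator needs more periods than the width of the identified set suggests. A design-dependent prior restores bounded variance.
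\end{abstract}

\noindent{\bf Keywords:} Panel data, average effects, iterated bias correction, double robustness, minimax estimation

\medskip
\noindent{\bf JEL classification code:} C14, C23, C25

\section{Introduction}

Average effects in discrete choice panels with fixed effects are usually not point-identified at any finite $T$. \citet{BDPW}, henceforth BDPW, estimate them by iterating a posterior bias correction infinitely often. They call the limit approximate operator inversion (AOI). Its bias is the inner product of two approximation residuals, one for the effect $\mu$ and one for the fixed-effect distribution $\pi_0$. The bias is therefore \emph{rate doubly robust}: it is exponentially small in $T$ as soon as one of the residuals is.

The sampling error of AOI has standard deviation $\sigma_T/\sqrt n$. The limit theory in BDPW divides by $\sigma_T$ and does not bound it. Their numerical results show that a bound cannot be taken for granted. At $T=30$, halving one covariate value moves the reported $\sigma_T$ from $0.24$ to about $37{,}000$.

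This paper asks whether the variance shares the double robustness of the bias and, if not, what decides whether it stays bounded. The answer has three parts.

\begin{enumerate}[(I)]
\item \textbf{The variance is not doubly robust.} In regular analytic models, with fixed effects of any finite dimension, $\sigma_T$ grows exponentially along a subsequence unless $\mu$ is real-analytic. Smoothness of $\pi_0$ does not help. The conclusion holds even if $\pi_0$ equals the prior, in which case the bias is zero.

\item \textbf{In the logit model there is an exact threshold.} Let $\rho$ be the geometric rate at which the likelihood functions approximate $\mu$, and let $G$ be the limiting distribution of the indices $x_t'\beta$. Then
\[
\limsup_{T\to\infty}\,(1+\sigma_T)^{1/T}=\max\{1,K\rho\},\qquad
\log K=\max_{\alpha}\int\log\Bigl(1+\sech\frac{\alpha+\eta}{2}\Bigr)\dd G(\eta).
\]
An exponentially small bias needs only $\rho<1$, whereas the dividing line for the variance is $\rho=1/K$. For counterfactual probabilities and marginal effects we compute $\rho$ in closed form. Beyond the threshold, the estimator diverges in probability once $T/\log n$ is large.

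\item \textbf{The threshold matters for every estimator.} For these effects, the largest identified set has width about $n^{-1/2}$ when $T=\tau_0\log n$, where $\tau_0=1/(2\log(1/\rho))$. If $K\rho<1$, any larger multiple of $\log n$ suffices for root-$n$ estimation, by AOI itself. If $K\rho>1$, the smallest sufficient multiple is strictly larger than $\tau_0$, whatever the estimator. We compute it exactly for stayers.
\end{enumerate}

In (II) the prior is fixed as $T$ grows. We also show that a prior on $T+1$ suitably placed points gives AOI bounded weights and an exponentially small bias for counterfactual probabilities, in every bounded logit design.

\paragraph{Related literature.}
AOI descends from functional differencing \citep{Bon} and its approximate version \citep{DW}. The latter paper introduced the matrix $Q$ that AOI inverts and studied its eigenvalues numerically. We know of no earlier growth rate for $\sigma_T$, or for the smallest nonzero eigenvalue of $Q$ with covariates or a general prior.

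\citet{CFHN} show that identified sets can shrink exponentially when covariates are discrete. \citet{DDL} reduce logit average effects to a moment problem and approximate the one missing moment by a polynomial of lower degree. We borrow the observation that only one dimension is missing. Their bound on the identified set of the marginal effect (Proposition 3 of the 2021 version) is shown to decay exponentially when the index differences are below $\log 5$. Theorem~\ref{thm:pole} gives the exact worst-case width, which decays exponentially in every bounded design.

In the binomial model it is known that complete bias removal can be costly. \citet{Pan} finds that best polynomial approximation inflates the variance of entropy estimators. \citet{JHW} show that the infinitely iterated bootstrap amounts to equispaced interpolation and may diverge. \citet{LK} use the eigenvalues of \citet{Der} to obtain minimax rates for smooth binomial mixing densities. We use the same eigenvalues in Section~\ref{sec:example} and Theorem~\ref{thm:minimax}(iii). Our other results concern models where no such diagonalization is available.

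The logit proofs use rational Chebyshev functions \citep{BEZ} and $n$th-root asymptotics in the style of \citet{ST}. The passage from linear to arbitrary estimators follows \citet{DL} and \citet{PW}. Theorem~\ref{thm:minimax}(ii) is a statistical relative of the conflict between accuracy and conditioning in \citet{PTK}.

\paragraph{Roadmap.}
Section~\ref{sec:setup} fixes notation and works through an example. Sections~\ref{sec:general}, \ref{sec:logit} and \ref{sec:minimax} establish (I), (II) and (III). Section~\ref{sec:prior} constructs the stable prior, and Section~\ref{sec:concl} states what remains open. The Appendix contains the proofs.

\section{Setup and motivating example}\label{sec:setup}

\subsection{Model and estimator}

There are $n$ i.i.d.\ units, each with a latent effect $A\in\A$ drawn from $\pi_0$. Given $A=\alpha$, the outcomes $Y_1,Y_2,\dots$ are independent, take finitely many values, and have known probabilities $f_t(y\,|\,\alpha)$. We observe $Y=(Y_1,\dots,Y_T)$. Covariates are held fixed and absorbed into $f_t$, as are common parameters. The target is $\mu_0=\int\mu\,\dd\pi_0$. We write $\E_\alpha,\P_\alpha$ when conditioning on $A=\alpha$, and $\E_\pi,\P_\pi$ when $A\sim\pi$.

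Fix a prior $\nu$ with $\mu\in L^2(\nu)$ and $\P_\nu(Y=y)>0$ for all $y$. Let
\[
Q_{\tilde y,y}=\E_\nu\bigl[\P_A(Y=\tilde y)\,\big|\,Y=y\bigr]
\]
be the posterior predictive matrix, and let $Q^D$ be its Drazin inverse. The AOI estimator $\widehat\mu$ is the sample mean of
\[
w_T(Y)=\sum_{\tilde y}\E_\nu[\mu(A)\,|\,Y=\tilde y]\,(Q^D)_{\tilde y,Y},
\]
and $\sigma_T^2=\Var_{\pi_0}(w_T)$.

The likelihood spans $\F_T=\{\alpha\mapsto\E_\alpha w(Y)\}$ increase with $T$. Let $g_T$ be the $L^2(\nu)$ projection of $\mu$ on $\F_T$, and put
\[
e_T=\|\mu-g_T\|_\nu,\qquad \rho=\limsup_{T\to\infty}e_T^{1/T}\in[0,1].
\]
Thus $e_T$ is the first of the two residual norms in the bias bound of BDPW. The following restates their construction.

\begin{lemma}\label{lem:proj}
We have $\E_\alpha w_T=g_T(\alpha)$ for $\nu$-almost every $\alpha$, and $w_T$ depends on $Y$ only through the posterior.
\end{lemma}

\subsection{An unbiased estimator with exploding variance}\label{sec:example}

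Let $\Lambda$ be the logistic distribution function. Suppose that $\P_\alpha(Y_t=1)=\Lambda(\alpha)$, and that $\pi_0=\nu$ is standard logistic. Then AOI is unbiased for every $\mu$ and $T$. The variable $p=\Lambda(A)$ is uniform, and $\F_T$ consists of the polynomials in $p$ of degree at most $T$.

By \citet[Theorem III.3]{Der}, the operator $g\mapsto\E_\alpha\E_\nu[g(A)\,|\,Y]$ has the Legendre polynomial of degree $k\le T$ as an eigenfunction, with eigenvalue
\begin{equation}\label{eq:durr}
\lambda_{k,T}=\frac{T!\,(T+1)!}{(T-k)!\,(T+k+1)!}.
\end{equation}
If $c_k$ are the coefficients of $\mu$ in the orthonormal Legendre basis, it follows that
\[
\sigma_T^2=\sum_{k=1}^T\frac{c_k^2}{\lambda_{k,T}}\ \ge\ \binom{2T+1}{T}c_T^2 .
\]
A bounded variance therefore requires $c_T=O(2^{-T})$, which is much more than analyticity of $\mu$. This calculation relies on conjugacy and on the absence of covariates. The next two sections remove both restrictions.

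\section{The variance is not doubly robust}\label{sec:general}

Cut the periods into consecutive blocks of a fixed length $L$, and let $\Phi_b(\alpha)$ be the vector of probabilities of the outcomes of block $b$. Write $\A_r$ for the union of the open complex polydiscs of radius $r$ centered in $\A$.

\begin{assumption}\label{ass:gen}
The set $\A\subset\R^d$ is compact and convex with nonempty interior, and there are $\underline c,r_0,\overline C>0$ with the following properties.
\begin{enumerate}[(i)]
\item Each $f_t(y\,|\,\cdot)$ is at least $\underline c$ on $\A$, and extends holomorphically to $\A_{r_0}$ with modulus at most $\overline C$.
\item For all large $T$, the first $T$ periods contain at least $\underline cT$ blocks that are \emph{informative}, meaning that $|\Phi_b(\alpha)-\Phi_b(\alpha')|\ge\underline c\,|\alpha-\alpha'|$ on $\A$.
\end{enumerate}
\end{assumption}

This is a version of regime (B) in BDPW. It covers random-coefficient logit and probit models with bounded covariates, provided a positive fraction of the blocks have design matrices whose smallest singular value is bounded away from zero. The covariates may all be distinct.

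\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass:gen} there is $c>0$, depending only on the model, such that the following hold.
\begin{enumerate}[(i)]
\item For all large $T$ and every $w(Y_1,\dots,Y_T)$, there is $\widetilde w(Y_1,\dots,Y_{T-1})$ with
\[
(\E_\alpha w-\E_\alpha\widetilde w)^2\le e^{-cT}\,\E_\alpha w^2\qquad\text{for all }\alpha\in\A.
\]
\item For every prior $\nu$, every $\mu\in L^2(\nu)$ and every $\pi_0\ge\kappa\nu$ with $\kappa>0$,
\[
\sigma_T^2\ge\kappa\,e^{cT}(e_{T-1}^2-e_T^2)\ \text{ for large }T,\qquad \limsup_{T\to\infty}\sigma_T^{1/T}\ge e^{c/2}\rho .
\]
\item Suppose in addition that $\nu$ has a density bounded away from zero. Unless $\mu$ agrees almost everywhere with a real-analytic function on the interior of $\A$, we have $\limsup_T\sigma_T^{1/T}\ge e^{c/2}>1$.
\end{enumerate}
\end{theorem}

Part (i) gives the mechanism. Whatever the last period adds to the likelihood span is exponentially costly to estimate. AOI nevertheless fits the component of $\mu$ in those new directions exactly, so that component must be exponentially small. Part (iii) applies, for example, to the share of units with a positive slope, and to any effect with only finitely many derivatives.

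With unbounded fixed effects, analyticity in $\alpha$ does not suffice either. Consider the two-block design of BDPW. Here $T$ is even, and $\P_\alpha(Y_t=1)$ is $F(\alpha_1)$ in the first half of the panel and $F(\alpha_1+\bar c\alpha_2)$ in the second. The effect is $\mu(\alpha)=F(\alpha_1+\alpha_2)$.

\begin{proposition}\label{prop:two}
Let $F$ have a continuous positive density on $\R$. Let $\nu$ have a density on $\R^2$ that is bounded away from zero on compact sets, and let $\pi_0$ have support $\R^2$. For every fixed $\bar c>0$ with $\bar c\ne1$, we have $\limsup_T\sigma_T^{1/T}\ge\sqrt2$.
\end{proposition}

So AOI is stable in this design only in the point-identified case $\bar c=1$. For $\bar c=1/2$, Table 2 of BDPW reports $\sigma_{20}\approx297$ and $\sigma_{30}\approx37{,}217$, a factor of about $1.6$ per period. By Proposition~\ref{prop:two}, exponential growth would also occur with exact integration and exact arithmetic.

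\section{Asymptotic theory for the static logit model}\label{sec:logit}

From now on $\A=\R$ and $\P_\alpha(Y_t=1)=\Lambda(\alpha+\eta_t)$, where $\eta_t=x_t'\beta$ is known. The sum $S_T=\sum_{t\le T}Y_t$ is sufficient.

\begin{assumption}\label{ass:logit}
The indices satisfy $|\eta_t|\le M$. The prior $\nu$ has a density that is bounded away from zero on compact sets, and $\pi_0$ has support $\R$.
\end{assumption}

Nothing is assumed about tails. Terms $o(T)$ may depend on $M$, $\nu$ and $\pi_0$, but are uniform over designs. Define
\[
K_T=\max_{\alpha\in\R}\prod_{t=1}^T\Bigl(1+\sech\frac{\alpha+\eta_t}{2}\Bigr).
\]
If the empirical distribution of the $\eta_t$ converges to $G$, then $K_T^{1/T}$ converges to the constant $K\in(1,2]$ of the introduction. For stayers, whose index is constant, $K=2$.

\subsection{Arbitrary effects}

\begin{theorem}\label{thm:logit}
Let Assumption~\ref{ass:logit} hold.
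\begin{enumerate}[(i)]
\item The smallest nonzero eigenvalue of $Q$ is $K_T^{-2}e^{o(T)}$.
\item If $K_T^{1/T}\to K$, then for every $\mu\in L^2(\nu)$,
\[
\limsup_{T\to\infty}\,(1+\sigma_T)^{1/T}=\max\{1,K\rho\}.
\]
\item If moreover $K\rho<1$, then $\sup_T\|w_T\|_\infty<\infty$, and $\mu$ has a continuous version with $\|g_T-\mu\|_\infty\le(\rho+o(1))^T$. For this version and any $\pi_0$, with or without full support,
\[
\sqrt n\Bigl(\widehat\mu-\frac1n\sum_{i=1}^n\mu(A_i)\Bigr)\to0\quad\text{in mean square}
\]
whenever $T\to\infty$ and $\sqrt n\,\|g_T-\mu\|_\infty\to0$.
\end{enumerate}
\end{theorem}

In case (iii), AOI is asymptotically equivalent to observing the fixed effects. If $\Var\mu(A)>0$, this verifies the high-level Assumptions 2--4 of BDPW for large $T$. The condition $\rho<1/2$ always implies $K\rho<1$.

For stayers, the link function is only a parametrization, so the theorem also covers probit.

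\begin{corollary}\label{cor:probit}
Let $F$ be the standard normal distribution function, $\P_\alpha(Y_t=1)=F(\alpha)$ and $\mu(\alpha)=F(\alpha+\beta)$. Let $\nu$ and $\pi_0$ be as in Assumption~\ref{ass:logit}. Then $\limsup_T\sigma_T^{1/T}=2$ for every $\beta\ne0$.
\end{corollary}

\subsection{Counterfactual probabilities and marginal effects}

We now consider two effects, each with an index $\zeta\in[-M,M]$ and a number $B_T$:
\begin{align}
\mu(\alpha)&=\Lambda(\alpha+\zeta), & B_T&=\prod_{t=1}^T\Bigl|\tanh\frac{\zeta-\eta_t}{4}\Bigr|;\label{eq:asf}\\
\mu(\alpha)&=\Lambda'(\alpha+\zeta),\quad\zeta=\eta_1, & B_T&=\frac14\prod_{t=2}^T\Bigl|\tanh\frac{\zeta-\eta_t}{4}\Bigr|.\label{eq:ame}
\end{align}
Up to sign, the effect of a binary treatment in a given period is \eqref{eq:asf} minus an observed mean. Up to the slope coefficient, \eqref{eq:ame} is the marginal effect in period one.

\begin{theorem}\label{thm:pole}
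Let Assumption~\ref{ass:logit} hold, and let $\mu$ be \eqref{eq:asf} or \eqref{eq:ame}.
\begin{enumerate}[(i)]
\item The supremum over all fixed-effect distributions of the width of the identified set equals $B_T$. Both $e_T$ and $\|g_T-\mu\|_\infty$ are $B_Te^{o(T)}$.
\item $1+\sigma_T=(1+K_TB_T)\,e^{o(T)}$.
\item Suppose that $\liminf_T(K_TB_T)^{1/T}>1$. Then, for every $\epsilon>0$ and along every sequence $n,T\to\infty$,
\[
\P\bigl(\sqrt n\,|\widehat\mu-\mu_0|\ge K_TB_T\,e^{-\epsilon T}\bigr)\to1 .
\]
\end{enumerate}
\end{theorem}

None of these rates depends on the prior. Part (iii) shows that the large variance is not caused by outcomes too rare to be sampled. It does not contradict the central limit theorem of BDPW, which is normalized by $\sigma_T$. It does show that a vanishing bias need not make AOI consistent.

\begin{corollary}[Odds ratio nine]\label{cor:nine}
Let Assumption~\ref{ass:logit} hold.
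\begin{enumerate}[(i)]
\item Fix $\Delta<\log9$. For \eqref{eq:asf} and \eqref{eq:ame}, $\|w_T\|_\infty$ is bounded uniformly over $T$ and over designs with $\max_t|\zeta-\eta_t|\le\Delta$.
\item For \eqref{eq:asf} with $\eta_t\equiv\eta$ and $|\zeta-\eta|=\Delta>\log9$, we have $\sigma_T^{1/T}\to2\tanh(\Delta/4)>1$. Moreover, $|\widehat\mu|\to\infty$ in probability whenever $n\to\infty$ and
\[
\liminf\frac{T}{\log n}>\frac{1}{2\log(2\tanh(\Delta/4))}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Random covariates]
The bound in (i) is uniform over designs, and $w_T$ is linear in $\mu$. It therefore also holds for random covariates that satisfy the stated bounds, and for effects averaged over periods, when the prior does not depend on the covariates.
\end{remark}

\section{The number of periods needed by any estimator}\label{sec:minimax}

Let $R(n,T)=\inf_{\widetilde\mu}\sup_{\pi_0}\E|\widetilde\mu-\mu_0|$, where the infimum is over all estimators and the supremum is over all distributions on $\R$. Define
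\[
\tau^*=\inf\Bigl\{\tau>0:\ \limsup_{n\to\infty}\sqrt n\,R(n,\lceil\tau\log n\rceil)<\infty\Bigr\},\qquad
\tau_0=\frac{1}{2\log(1/\rho)} .
\]
Also let $I(s)=(1+s)\log(1+s)+(1-s)\log(1-s)$. The ratio $I(s)/s$ increases strictly from $0$ to $2\log2$ on $(0,1]$.

\begin{theorem}\label{thm:minimax}
Let $|\eta_t|\le M$, and let $\mu$ be \eqref{eq:asf} or \eqref{eq:ame}. Suppose that $K_T^{1/T}\to K$ and $B_T^{1/T}\to\rho>0$.
\begin{enumerate}[(i)]
\item If $K\rho<1$, then $\tau^*=\tau_0$. AOI with any prior satisfying Assumption~\ref{ass:logit} attains the root-$n$ rate for every $\tau>\tau_0$.
\item If $K\rho>1$, then $\tau^*>\tau_0$.
\item For \eqref{eq:asf} with $\eta_t\equiv\eta$ and $|\zeta-\eta|=\Delta$, we have $\rho=\tanh(\Delta/4)$ and
\[
\tau^*=\frac{\tau_0}{s_\Delta},\qquad s_\Delta=\max\{s\in(0,1]:\ I(s)\le2s\log(1/\rho)\}.
\]
\end{enumerate}
\end{theorem}

Away from the critical case, AOI is thus stable exactly when partial identification determines the number of periods needed. Table~\ref{tab} evaluates part (iii). As $\Delta\to\infty$, we have $\tau_0\sim e^{\Delta/2}/4$ and $\tau^*\sim\tau_0^2$, because $I(s)\sim s^2$ near zero.

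\begin{table}[ht]
\centering
\caption{Counterfactual probability for stayers}\label{tab}
\begin{tabular}{lccccc}
\toprule
Odds ratio $e^\Delta$ & 4 & 9 & 16 & 25 & 100\\
\midrule
Decay of the bias per period, $\rho$ & 0.33 & 0.50 & 0.60 & 0.67 & 0.82\\
Growth of $\sigma_T$ per period & 1 & 1 & 1.20 & 1.33 & 1.64\\
$\tau_0$ & 0.46 & 0.72 & 0.98 & 1.23 & 2.49\\
$\tau^*$ & 0.46 & 0.72 & 1.14 & 1.70 & 6.38\\
\bottomrule
\end{tabular}
\end{table}

\section{A prior that stabilizes AOI}\label{sec:prior}

By Theorem~\ref{thm:pole}, no fixed prior satisfying Assumption~\ref{ass:logit} moves the threshold. A prior that depends on the design removes it. Put $\xi_t=2Y_t-1$ and $\theta_t=\tanh((\zeta-\eta_t)/2)$, and define
\[
v_T=\frac12+\frac12\sum_{t=1}^T(\xi_t+\theta_t)\prod_{s<t}(-\theta_s\xi_s).
\]

\begin{theorem}\label{thm:prior}
Let $\mu$ be \eqref{eq:asf}, and let $\Delta=\max_{t\le T}|\zeta-\eta_t|$. Then
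\[
|v_T-\tfrac12|\le\tfrac12e^{\Delta},\qquad
\sup_\alpha|\E_\alpha v_T-\mu(\alpha)|=\frac12\prod_{t=1}^T\Bigl|\tanh\frac{\zeta-\eta_t}{2}\Bigr|.
\]
If $\eta_1,\dots,\eta_T,\zeta$ are distinct, then $w_T=\E[v_T\,|\,S_T]$ for every prior whose support is $\{-\eta_1,\dots,-\eta_T,-\zeta\}$. In every design, there are priors with smooth positive densities for which $w_T$ is arbitrarily close to $\E[v_T\,|\,S_T]$.
\end{theorem}

The atoms are the fixed effects at which an observed or counterfactual outcome is a fair coin toss. Stability is paid for by the change from $4$ to $2$ inside the hyperbolic tangent. Theorem~\ref{thm:minimax}(ii) shows that some loss in the bias exponent is unavoidable when $K\rho>1$.

\section{Conclusion}\label{sec:concl}

The bias of AOI depends on two residuals, but the growth of its variance is driven by the residual of the effect. In the logit model the variance is bounded if $K\rho<1$ and unbounded if $K\rho>1$. For the usual effects, the same threshold separates the cases in which identification determines the required panel length from those in which sampling noise requires a longer panel.

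Several questions remain open. Outside the logit and stayer models we have only lower bounds on the growth rate. At $K\rho=1$ we show only that growth is subexponential. We have also not computed $\tau^*$ above the threshold when the covariates vary over time.

\appendix
\section{Proofs}

\subsection{Notation and standard inequalities}

The constant $C$ may change from line to line. For a polynomial $P$ of degree at most $m$ and an interval $J$, we use the inequalities of Nikolskii and Bernstein \citep{DVL}:
\begin{equation}\label{eq:poly}
\sup_J|P|\le\frac{m+1}{|J|^{1/2}}\|P\|_{L^2(J)},\qquad
|P(z)|\le\bigl|z+\sqrt{z^2-1}\bigr|^m\sup_{[-1,1]}|P|.
\end{equation}
The branch is the one for which the modulus is at least one.

Let $\mathcal Q(X,\lambda)=\sup_x\P(x\le X\le x+\lambda)$. For i.i.d.\ $X_i$ and $\lambda'\ge\lambda>0$, the Kolmogorov--Rogozin inequality \citep{Rog} states that
\begin{equation}\label{eq:KR}
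\mathcal Q\Bigl(\sum_{i=1}^nX_i,\lambda'\Bigr)\le\frac{C\lambda'}{\lambda\sqrt{n\,(1-\mathcal Q(X_1,\lambda))}}
\end{equation}
with a universal constant $C$.

\subsection{Proof of Lemma~\ref{lem:proj}}

Define $\mathsf E:L^2(\P_\nu)\to L^2(\nu)$ by $(\mathsf Ew)(\alpha)=\E_\alpha w$. Its adjoint takes posterior means, and $Q^\top=\mathsf E^*\mathsf E$. The Drazin inverse commutes with transposition, and it equals the Moore--Penrose inverse for a self-adjoint operator. Hence $w_T=(\mathsf E^*\mathsf E)^+\mathsf E^*\mu=\mathsf E^+\mu$. This lies in the range of $\mathsf E^*$, and $\mathsf E\mathsf E^+$ is the projection on $\F_T$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}

Let $k=\lfloor\epsilon T\rfloor\ge1$, where $\epsilon\le\underline c/4$ is chosen below. Constants $C$ do not depend on $\epsilon$, $k$ or $T$. Within the first $T-1$ periods, select $k$ informative blocks, labeled $1,\dots,k$, and $N\ge\underline cT/2$ further informative blocks. Let $Y''$ collect the outcomes of the $k$ blocks and of period $T$. Let $Y'$ collect all other outcomes.

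\medskip\noindent\textbf{Step 1 (Locating $\alpha$).}
Let $Z_b$ be the indicator vector of the outcome of block $b$. Let $\widehat\alpha(Y')$ minimize $\sum_b|Z_b-\Phi_b(a)|^2$ over $a\in\A$, where the sum runs over the $N$ blocks. Fix the true value $\alpha$, and put $\Xi(z)=\sum_b(Z_b-\Phi_b(\alpha))^\top\Phi_b(z)$. The least squares inequality, convexity of $\A$ and Cauchy's estimate give
\[
\underline c^2N|\widehat\alpha-\alpha|^2\le2\{\Xi(\widehat\alpha)-\Xi(\alpha)\}\le C|\widehat\alpha-\alpha|\sup_{\A_{r_0/2}}|\Xi| .
\]
By the sub-mean value inequality, $\sup_{\A_{r_0/2}}|\Xi|^{2k}\le C\int_{\A_{r_0}}|\Xi|^{2k}$. For each $z$, $\Xi(z)$ is a sum of $N$ independent, centered, bounded terms. Hoeffding's inequality therefore gives $\E_\alpha|\Xi(z)|^{2k}\le(CkN)^k$. Thus
\begin{equation}\label{eq:loc}
\E_\alpha|\widehat\alpha-\alpha|^{2k}\le(Ck/N)^k .
\end{equation}

\noindent\textbf{Step 2 (Expanding around $\widehat\alpha$).}
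Fix $y'$. Put $a=\widehat\alpha(y')$, $W(y')=\max_{y''}|w(y',y'')|$ and $h(\alpha)=\E_\alpha w(y',Y'')$. Then $|h|\le C^kW$ on $\A_{r_0}$.

For $b\le k$, the singular values of the Jacobian $D\Phi_b(a)$ are at least $\underline c$. Define
\[
u_b(z)=D\Phi_b(a)^+\{\Phi_b(z)-\Phi_b(a)\}=M_b(z)(z-a),
\]
where $M_b(z)=D\Phi_b(a)^+\int_0^1D\Phi_b(a+s(z-a))\,\dd s$. There is $r>0$, independent of $a$ and $b$, such that $M_b$ is within $1/2$ of the identity on the polydisc $\Omega$ of radius $r$ around $a$.

Every bounded holomorphic $g$ on $\Omega$ can be written as $g=g(a)+\sum_j(z_j-a_j)g_j$ with $\sup|g_j|\le2\sup|g|/r$. To see this, change one coordinate at a time and apply Schwarz's lemma. Substituting $z-a=M_b^{-1}u_b$ gives
\[
g=g(a)+\sum_{j=1}^du_{b,j}\,\widetilde g_j,\qquad\sup_\Omega|\widetilde g_j|\le C\sup_\Omega|g| .
\]
Apply this to $h$ with $b=1$, to the resulting coefficient functions with $b=2$, and so on up to $b=k$. We obtain $|h-\widetilde h|\le C^kW|z-a|^k$ on $\Omega$. Here $\widetilde h$ is a real linear combination of the products $u_{1,j_1}\cdots u_{i,j_i}$, $0\le i<k$, and the absolute values of its coefficients sum to at most $C^kW$.

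On $\A\setminus\Omega$ we have $|h|+|\widetilde h|\le C^kW$ and $|\alpha-a|\ge r$. Hence
\begin{equation}\label{eq:local}
|h(\alpha)-\widetilde h(\alpha)|\le C^kW(y')\,|\alpha-\widehat\alpha(y')|^k\qquad\text{on all of }\A .
\end{equation}
Each $u_{b,j}(\alpha)$ is the conditional mean of a function of block $b$, and each product uses distinct blocks. So $\widetilde h(\alpha)=\E_\alpha\widetilde w(y',Y'')$ for a function $\widetilde w$ that does not involve $Y_T$.

\medskip\noindent\textbf{Step 3 (Parts (i) and (ii)).}
Every value of $Y''$ has probability at least $\underline c^{\,kL+1}$, so $\E_\alpha W^2\le C^k\E_\alpha w^2$. Average \eqref{eq:local} over $Y'$, and use Cauchy--Schwarz and \eqref{eq:loc}:
\[
(\E_\alpha w-\E_\alpha\widetilde w)^2\le(Ck/N)^k\,\E_\alpha w^2\le(C\epsilon)^k\,\E_\alpha w^2 .
\]
Choose $\epsilon$ so that $C\epsilon\le e^{-1}$. This proves (i) with $c=\epsilon/2$.

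Now apply (i) to $w_T-\E_\nu w_T$ and integrate against $\nu$. By Lemma~\ref{lem:proj},
\[
e_{T-1}^2-e_T^2=\min_{g\in\F_{T-1}}\|g_T-g\|_\nu^2\le e^{-cT}\Var_\nu(w_T)\le\kappa^{-1}e^{-cT}\sigma_T^2 .
\]
The argument for \eqref{eq:loc} also applies with $k=1$. So $\E_\alpha g(\widehat\alpha)\to g(\alpha)$ uniformly for every Lipschitz $g$, and $\bigcup_T\F_T$ is dense in $L^2(\nu)$. It follows that $e_T^2=\sum_{j>T}(e_{j-1}^2-e_j^2)$, and hence that $\limsup_T(e_{T-1}^2-e_T^2)^{1/(2T)}=\rho$. This proves (ii).

\medskip\noindent\textbf{Step 4 (Part (iii)).}
Suppose that $\limsup_T\sigma_T^{1/T}<e^{c/2}$, and let $d_T=g_T-g_{T-1}$. By (ii), there is $\delta\in(0,1)$ with $\|d_T\|_\nu\le e^{-\delta T}$ for large $T$. Every outcome has probability at least $\underline c^{\,T}$, and $\E_\nu w_T=\int\mu\,\dd\nu$. Hence $\|w_T\|_\infty\le C^T$, and so $|d_T|\le C^T$ on $\A_{r_0}$.

Fix an interior point $a$ and a cube $J\subset\A$ centered at $a$, with half-side $r\le r_0/2$. For a large fixed integer $m$, the Taylor polynomial $P_T$ of $d_T$ at $a$ of degree $mT$ is within $e^{-T}$ of $d_T$ on the polydisc of radius $r$. The density of $\nu$ is bounded below, so $\|P_T\|_{L^2(J)}\le Ce^{-\delta T}$.

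Apply \eqref{eq:poly} in each coordinate. On a smaller polydisc around $a$ that does not depend on $T$, we get $|d_T|\le CT^de^{-\delta T/2}$. Thus $g_T$ converges uniformly on that polydisc to a holomorphic function. Since $g_T\to\mu$ in $L^2(\nu)$, the effect agrees almost everywhere with the real-analytic function $\lim_Tg_T$. \qed

\subsection{Auxiliary lemmas for the logit model}

Put $u=e^\alpha$, $\gamma_t=e^{\eta_t/2}$ and
\[
D_T(u)=\prod_{t\le T}(1+\gamma_t^2u)=\sum_sD_{T,s}u^s .
\]
Then $\P_\alpha(S_T=s)=D_{T,s}u^s/D_T(u)$ and $\F_T=\{P/D_T:\deg P\le T\}$. For $g=P/D_T$ with $P(u)=\sum_sP_su^s$, define
\[
g^\sharp(s)=\frac{P_s}{D_{T,s}},\qquad
H_g(z)=\frac{P(-z^2)}{\prod_{t\le T}(1+\gamma_tz)^2},\qquad
\ell_T(g)=H_g(1/\gamma_T).
\]
We call $g^\sharp$ the weights of $g$. They form the unique function of $S_T$ with conditional mean $g$, so $w_T=g_T^\sharp$ by Lemma~\ref{lem:proj}. If $g\in\F_k$ and $k\le T$, its $T$-period weights are the conditional expectation of its $k$-period weights given $S_T$. The kernel of $\ell_T$ is $\F_{T-1}$.

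The rational Chebyshev function
\[
\mathcal C_T(\alpha)=\cos\Bigl(2\sum_{t\le T}\arctan(\gamma_te^{\alpha/2})\Bigr)
\]
lies in $\F_T$, with numerator given by $P(-z^2)=\frac12\prod_t(1+\gamma_tz)^2+\frac12\prod_t(1-\gamma_tz)^2$. Thus $\ell_T(\mathcal C_T)=1/2$. Finally, let
\[
V_T(a)=\log D_T(e^a),\qquad U_T(a)=2\sum_{t\le T}\log(1+\gamma_te^{a/2}).
\]
Then $\log K_T=\max(U_T-V_T)$, and the maximum is attained at some $a^*\in[-M,M]$. Put $s^*=U_T'(a^*)=V_T'(a^*)=\E_{a^*}S_T$.

We use one elementary fact twice. Suppose that $\sum_{s=0}^Tq_su^s$ has positive coefficients and only real roots. By Newton's inequalities $(q_s)$ is log-concave, so each $s$ maximizes $j\mapsto q_je^{ja}$ for some real $a$. For that $a$,
\begin{equation}\label{eq:mode}
q_se^{sa}\ge\frac1{T+1}\sum_jq_je^{ja}.
\end{equation}
In particular, for each $s$ there is $\alpha_s$ with $\P_{\alpha_s}(S_T=s)\ge1/(T+1)$.

\begin{lemma}\label{lem:basic}
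Under Assumption~\ref{ass:logit}, the following hold uniformly over designs.
\begin{enumerate}[(a)]
\item For each $\epsilon>0$ there are a compact interval $J$ and a constant $C$ such that $\|g\|_\infty\le Ce^{\epsilon T}\|g\|_{L^2(J)}$ for all $T$ and $g\in\F_T$. Hence $\|g\|_\infty\le b_T\|g\|_\nu$, where $b_T=e^{o(T)}$.
\item For each $\epsilon>0$ there is $a_0$ such that, for all $T$ and $s$, we have $\P_\alpha(S_T=s)\ge e^{-\epsilon T}/(T+1)$ on an interval of length $\epsilon$ centered in $[-a_0,a_0]$. Hence $\min_s\P_\pi(S_T=s)=e^{o(T)}$ for $\pi\in\{\nu,\pi_0\}$, and $1+\sigma_T=(1+\|w_T\|_\infty)e^{o(T)}$.
\item For $g=P/D_T\in\F_T$, we have $|H_g(z)|\le\|g\|_\infty$ when $\operatorname{Re}z\ge0$, and $|P(u)|\le\|g\|_\infty e^{U_T(a)}$ when $|u|=e^a$. Moreover, $\|g^\sharp\|_\infty\le(T+1)K_T\|g\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the variable $p=\Lambda(\alpha)$, $g$ is a polynomial $\widetilde P$ of degree at most $T$ divided by $\prod_t(1-p+\gamma_t^2p)$. The logarithm of this denominator is $CT$-Lipschitz on $[0,1]$. Take an interval $J_1\subset[0,1]$ of length $\delta\le1/2$ that contains a maximizer of $|g|$. Let $J_2$ be concentric with it and of length $\delta(1-\delta)$. By \eqref{eq:poly},
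\[
\sup_{J_1}|\widetilde P|\le e^{C\sqrt\delta\,T}(T+1)|J_2|^{-1/2}\|\widetilde P\|_{L^2(J_2)}.
\]
The denominator varies by a factor of at most $e^{C\delta T}$ on $J_1$, and $J_2\subset[\delta^2/2,1-\delta^2/2]$. Taking $\delta$ small proves the claim.

(b) Choose $a_0$ with $\Lambda(a_0-M)\ge e^{-\epsilon/2}$. Replacing $\alpha_s$ by the nearest point of $[-a_0,a_0]$ multiplies the probability of each outcome by at least $\Lambda(a_0-M)^T$. Since $|\partial_\alpha\log\P_\alpha(S_T=s)|\le T$, a further move by at most $\epsilon/2$ multiplies it by at least $e^{-\epsilon T/2}$. A measure with full support gives all such intervals a mass bounded away from zero.

For the last claim, note first that $\sigma_T\le\|w_T\|_\infty$. Conversely, the range of $w_T$ has length at most $2\sigma_T/\min_s\P_{\pi_0}(S_T=s)^{1/2}$, and its convex hull contains $\int\mu\,\dd\nu$.

(c) The function $H_g$ is bounded and holomorphic on the right half-plane, and $|H_g(\pm ie^{\alpha/2})|=|g(\alpha)|$. The maximum principle gives the first bound. Writing $u=-z^2$ gives the second. Cauchy's estimate on $|u|=e^{\alpha_s}$, together with \eqref{eq:mode}, gives the third.
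\end{proof}

Let $\varphi_T$ be an element of $\F_T$ that is orthogonal to $\F_{T-1}$ in $L^2(\nu)$ and has norm one. Put $\varphi_0=1$.

\begin{lemma}\label{lem:top}
Under Assumption~\ref{ass:logit}, we have $1/2\le|\ell_T(\varphi_T)|\le b_T$ and $\|\varphi_T^\sharp\|_\infty=K_Te^{o(T)}$. The weights $\varphi_T^\sharp(s)$ alternate in sign. For every sufficiently small $\delta>0$,
\[
|\varphi_T^\sharp(s)|\ge K_T\,e^{-\delta T-o(T)}\qquad\text{whenever }|s-s^*|\le\delta T .
\]
\end{lemma}

\begin{proof}
The function $\varphi_T$ is orthogonal to the kernel of $\ell_T$, so it maximizes $|\ell_T|$ on the unit ball of $\F_T$. That ball contains $\mathcal C_T$, which gives $|\ell_T(\varphi_T)|\ge1/2$. The upper bounds on $|\ell_T(\varphi_T)|$ and $\|\varphi_T^\sharp\|_\infty$ follow from Lemma~\ref{lem:basic}(a,c).

Write $\varphi_T=P/D_T$. Suppose that $P$ changed sign on $(0,\infty)$ only at $u_1,\dots,u_j$ with $j<T$. Then $\prod_i(u-u_i)/D_{T-1}$ would be an element of $\F_{T-1}$ not orthogonal to $\varphi_T$. So $P$ has $T$ positive roots. Its coefficients therefore alternate strictly in sign, and $H_{\varphi_T}$ has no zero in the open right half-plane.

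It follows that $\log(b_T/|H_{\varphi_T}|)$ is nonnegative and harmonic there. At $1/\gamma_T$ it is at most $\log(2b_T)=o(T)$. By Harnack's inequality it is $o(T)$ on compact sets. Hence
\[
X(a):=\log\sum_s|P_s|e^{sa}=\log|P(-e^a)|=U_T(a)+o(T)\qquad\text{for }|a-a^*|\le1 .
\]
On this interval $U_T''\ge c_MT$ for some $c_M>0$. So, for $|s-s^*|\le\delta T$,
\[
X(a)-sa\ge U_T(a^*)-sa^*+\tfrac12c_MT(a-a^*)^2-\delta T|a-a^*|-o(T).
\]
Let $\delta\le c_M/4$. For large $T$, the convex function $X(a)-sa$ is then larger at $a^*\pm1$ than at $a^*$. Its infimum over $\R$ is thus attained in the interval, and \eqref{eq:mode} gives
\[
\log|P_s|\ge U_T(a^*)-sa^*-\delta T-o(T).
\]
Subtracting $\log D_{T,s}\le V_T(a^*)-sa^*$ proves the stated lower bound. Letting $\delta\downarrow0$ gives $\|\varphi_T^\sharp\|_\infty\ge K_Te^{-o(T)}$.
\end{proof}

We also need a \emph{shift property}. For fixed $k$ and for $\alpha$ in a compact set, the law of $S_T-S_k$ is unimodal and its largest atom is $O(T^{-1/2})$. Its total variation distance from its translate by one equals that largest atom, and so tends to zero.

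\subsection{Proofs of Theorem~\ref{thm:logit} and Corollary~\ref{cor:probit}}

(i) The eigenvalue equals the minimum of $\|g\|_\nu^2/\E_\nu(g^\sharp)^2$ over nonzero $g\in\F_T$. Lemma~\ref{lem:basic}(a,c) bounds this from below. Taking $g=\varphi_T$ and using Lemmas~\ref{lem:basic}(b) and \ref{lem:top} bounds it from above.

(ii) The maximum likelihood estimator $\widehat\alpha(S_T)$, set to zero when it is infinite, is consistent. So every bounded continuous $g$ is the bounded pointwise limit of $\E_\alpha g(\widehat\alpha)\in\F_T$, and $(\varphi_k)$ is an orthonormal basis of $L^2(\nu)$. Let $c_k=\langle\mu,\varphi_k\rangle_\nu$. Then $e_T^2=\sum_{k>T}c_k^2$, so $\limsup_k|c_k|^{1/k}=\rho$. We have
\begin{equation}\label{eq:series}
w_T=\sum_{k=0}^Tc_k\,\E[\varphi_k^\sharp(S_k)\,|\,S_T]=\E[w_{T-1}\,|\,S_T]+c_T\varphi_T^\sharp .
\end{equation}
Therefore
\[
|c_T|\,\|\varphi_T^\sharp\|_\infty\le\|w_T\|_\infty+\|w_{T-1}\|_\infty,\qquad
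\|w_T\|_\infty\le\sum_{k\le T}|c_k|\,\|\varphi_k^\sharp\|_\infty .
\]
By Lemma~\ref{lem:top}, $\limsup_k(|c_k|\,\|\varphi_k^\sharp\|_\infty)^{1/k}=K\rho$. Now apply Lemma~\ref{lem:basic}(b).

(iii) Here $\sum_k|c_k|\,\|\varphi_k^\sharp\|_\infty<\infty$, so the weights are bounded. Since $\|\varphi_k\|_\infty\le b_k$, the series $\sum_kc_k\varphi_k$ converges uniformly at the stated rate.

Fix $k$ and $\alpha$. By the shift property, $S_k$ and $S_T$ become independent in total variation as $T\to\infty$. Hence $\E[\varphi_k^\sharp(S_k)\,|\,S_T]\to\varphi_k(\alpha)$ in $\P_\alpha$-probability. Dominated convergence in \eqref{eq:series} gives $\E_{\pi_0}(w_T-\mu(A))^2\to0$. The mean square in the statement is at most this quantity plus $n\|g_T-\mu\|_\infty^2$. \qed

\medskip
For Corollary~\ref{cor:probit}, reparametrize by $\alpha'=\Lambda^{-1}(F(\alpha))$. This gives a logit model with $\eta_t\equiv0$ and $K=2$, and it preserves Assumption~\ref{ass:logit}. Suppose that $\rho<1$. By Lemma~\ref{lem:basic}(a), the polynomials $g_T$ would converge geometrically and uniformly on $[0,1]$ to $m(p)=F(F^{-1}(p)+\beta)$. By \eqref{eq:poly}, $m$ would then be analytic at $0$.

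As $p\downarrow0$, however, $\log m(p)/\log p\to1$, while $m(p)/p$ tends to $0$ or $\infty$. No function analytic at $0$ has both properties. So $\rho=1$, and Theorem~\ref{thm:logit}(ii) applies. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Let $m=T/2$, and let $p_1,p_2$ be the success probabilities in the two halves. Then $\F_T$ consists of the polynomials of degree at most $m$ in each $p_j$.

Let $\Pi_j$ lower the degree in $p_j$ to $m-1$ by subtracting the coefficient of $p_j^m$ times the monic Chebyshev polynomial of $[0,1]$. That polynomial has supremum $2\cdot4^{-m}$, the smallest among monic polynomials. Hence $\Pi_j$ has norm at most $2$ for the supremum norm.

The coefficient of $p_j^m$ in $g_T=\E_\alpha w_T$ is at most $2^m\|w_T\|_\infty$ in absolute value. So $\|g_T-\Pi_jg_T\|_\infty\le2^{1-m}\|w_T\|_\infty$. Since $\Pi_1\Pi_2g_T\in\F_{T-2}$,
\[
\|g_T-g_{T-2}\|_\nu\le\|g_T-\Pi_1g_T\|_\infty+\|\Pi_1(g_T-\Pi_2g_T)\|_\infty\le6\cdot2^{-T/2}\|w_T\|_\infty .
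\]
In the coordinates $\Lambda^{-1}(p_1),\Lambda^{-1}(p_2)$, the likelihood is a product of two logit likelihoods with constant index. Apply the first statements of Lemma~\ref{lem:basic}(a) and (b) in each coordinate. This gives
\[
\|g_T-g_{T-2}\|_\infty\le2^{-T/2}(1+\sigma_T)\,e^{o(T)}.
\]
If $\limsup_T\sigma_T^{1/T}<\sqrt2$, then $g_T$ converges uniformly. As $g_T\to\mu$ in $L^2(\nu)$, the effect then extends continuously to $[0,1]^2$. But
\[
\mu=F\bigl((1-1/\bar c)F^{-1}(p_1)+F^{-1}(p_2)/\bar c\bigr),
\]
and both coefficients are nonzero. All level curves of $\mu$ therefore accumulate at a common corner of the square, which is a contradiction. \qed

\subsection{Proofs of Theorem~\ref{thm:pole} and Corollary~\ref{cor:nine}}

Augment the panel by a fictitious period with $\eta_{T+1}=\zeta$. In this subsection and the next, the subscript $T+1$ refers to the augmented panel. Note that $K_T\le K_{T+1}\le2K_T$.

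The effect is the probability of $\{Y_{T+1}=1\}$ in case \eqref{eq:asf}, and of $\{Y_1=0,Y_{T+1}=1\}$ in case \eqref{eq:ame}. So $\mu\in\F_{T+1}$ and $0\le\mu^\sharp\le1$. Its numerator $N(u)$ is $e^\zeta uD_T(u)$ in the first case, and $e^\zeta u\prod_{t=2}^T(1+\gamma_t^2u)$ in the second. Evaluating at $u=-e^{-\zeta}$ gives, in both cases,
\begin{equation}\label{eq:ell}
|\ell_{T+1}(\mu-g)|=|\ell_{T+1}(\mu)|=B_T/4\qquad\text{for every }g\in\F_T .
\end{equation}

(i) By \eqref{eq:ell}, $\mu\pm(B_T/2)\,\mathcal C_{T+1}\in\F_T$ for one choice of sign. So no identified set is wider than $B_T$.

Conversely, $\mathcal C_{T+1}$ alternates between $1$ and $-1$ at $T+2$ points of $[-\infty,\infty]$. Replace the two infinite points by distant finite ones. On these points there is a signed measure with alternating signs that annihilates $\F_T$, namely the divided difference in $u$ applied to $gD_T$. Its positive and negative parts have equal mass. Normalized, they are observationally equivalent distributions, and their average effects differ by an amount arbitrarily close to $B_T$.

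The residual $r=\mu-g_T$ equals $\pm e_T\varphi_{T+1}$. By \eqref{eq:ell} and Lemma~\ref{lem:top},
\begin{equation}\label{eq:eT}
\frac{B_T}{4b_{T+1}}\le e_T\le\frac{B_T}{2},\qquad e_T\le\|r\|_\infty\le b_{T+1}e_T .
\end{equation}

(ii) The weights satisfy
\begin{equation}\label{eq:res}
\E[w_T(S_T)\,|\,S_{T+1}]=\mu^\sharp\mp e_T\varphi_{T+1}^\sharp .
\end{equation}
Hence $1+\|w_T\|_\infty\ge K_TB_Te^{-o(T)}$.

For the reverse bound, write $g_T=P/D_T$. Then $N(u)-(1+e^\zeta u)P(u)$ is the numerator of $r$. On $|u|=e^a$ we have $|N(u)|\le D_{T+1}(e^a)$, so Lemma~\ref{lem:basic}(c) gives
\[
|P(u)|\le(1+2K_T\|r\|_\infty)\,D_T(e^a)\coth\frac{|a+\zeta|}{2}.
\]
Given $s$, choose $a$ with $|a-\alpha_s|\le1/T$ and $|a+\zeta|\ge1/T$. Then $\P_a(S_T=s)\ge e^{-1}/(T+1)$, and Cauchy's estimate yields $|w_T(s)|\le CT^2(1+K_T\|r\|_\infty)$. Conclude by \eqref{eq:eT} and Lemma~\ref{lem:basic}(b).

(iii) We may assume $\epsilon$ so small that $\Gamma=K_TB_Te^{-\epsilon T/2}\to\infty$. Apply Lemma~\ref{lem:top} to the augmented panel with a small $\delta\le\epsilon/4$. For large $T$, the right side of \eqref{eq:res} is alternately above $\Gamma$ and below $-\Gamma$ on the window $|s-s^*|\le\delta T$. The left side at $s$ is a convex combination of $w_T(s-1)$ and $w_T(s)$. So, whenever $|s-s^*|\le\delta T-1$, the three numbers $w_T(s-1),w_T(s),w_T(s+1)$ do not fit in an interval of length $2\Gamma$.

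Let $J$ be any such interval, and let $\mathcal B=\{s:w_T(s)\notin J\}$. Suppose that $|\alpha-a^*|\le\delta$. Then $|\E_\alpha S_T-s^*|\le\delta T/4+1$. Chebyshev's inequality and the shift property give
\[
1-o(1)\le\sum_{j=-1}^{1}\P_\alpha(S_T+j\in\mathcal B)\le3\,\P_\alpha(S_T\in\mathcal B)+o(1),
\]
uniformly in $\alpha$ and $J$. Since $\pi_0$ has full support and $|a^*|\le M$, there is $\kappa>0$ with $\mathcal Q(w_T,2\Gamma)\le1-\kappa$ for large $T$.

Now use \eqref{eq:KR} with $\lambda=2\Gamma$ and $\lambda'=2\Gamma\max\{1,\sqrt n\,e^{-\epsilon T/2}\}$. It gives
\[
\P\bigl(\sqrt n\,|\widehat\mu-\mu_0|<K_TB_Te^{-\epsilon T}\bigr)\le C\kappa^{-1/2}\max\{n^{-1/2},e^{-\epsilon T/2}\}\to0 .
\]
This proves the theorem. \qed

\medskip
For Corollary~\ref{cor:nine}, note that $2\tanh(\Delta/4)<1$ exactly when $\Delta<\log9$. In part (i), \eqref{eq:eT} gives $|c_k|\le e_{k-1}\le\tanh(\Delta/4)^{k-2}$ for $k\ge2$. Lemma~\ref{lem:basic} gives $\|\varphi_k^\sharp\|_\infty\le(k+1)b_k2^k$. So the series \eqref{eq:series} is uniformly bounded. Part (ii) is Theorem~\ref{thm:pole}(ii,iii) with $K_TB_T=(2\tanh(\Delta/4))^T$. \qed

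\subsection{Proof of Theorem~\ref{thm:minimax}}

\textbf{Step 1 (Reduction to linear estimators).}
Let $T=\lceil\tau\log n\rceil$, and suppose that $R(n,T)=O(n^{-1/2})$. We claim that there are functions $v$ of $S_T$ with
\begin{equation}\label{eq:lin}
\|v\|_\infty\le e^{o(T)},\qquad\|\mu-\mathsf Ev\|_\infty\le Ce^{-T/(2\tau)} .
\end{equation}
Let $\nu$ be standard logistic. Put $p_T=\min_s\P_\nu(S_T=s)=e^{o(T)}$ and $t=\frac14\sqrt{p_T/n}$. On $C[-\infty,\infty]$, define the seminorm
\[
\mathcal N(g)=\inf_v\bigl\{\|g-\mathsf Ev\|_\infty+t\|v\|_\infty\bigr\}.
\]
By the Hahn--Banach theorem, there is a signed measure $\psi$ with $\psi(\mu)=\mathcal N(\mu)$ and $|\psi(g)|\le\mathcal N(g)$ for all $g$. Its total variation is at most one, and $\sum_s|\int\P_\alpha(S_T=s)\,\dd\psi|\le t$. In particular, $|\psi(1)|\le t$.

The positive and negative parts $\psi_\pm$ of $\psi-\psi(1)\nu$ have a common mass $m\le1$. Consider the distributions $\pi_\pm=\psi_\pm/2+(1-m/2)\nu$. Their average effects differ by at least $(\mathcal N(\mu)-t)/2$. The two laws of $S_T$ are within $t$ in $\ell^1$, and their atoms are at least $p_T/2$. Their $\chi^2$ divergence is thus at most $2t^2/p_T=1/(8n)$. So the laws of the two samples are within $1/2$ in total variation.

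Le Cam's two-point bound gives $R(n,T)\ge(\mathcal N(\mu)-t)/8$. Mass at $\pm\infty$ is harmless here, because the risk of a fixed estimator is weakly continuous in $\pi_0$. Hence $\mathcal N(\mu)=O(n^{-1/2})$, which implies \eqref{eq:lin}.

\medskip\noindent\textbf{Step 2 (Parts (i) and (ii)).}
Let $r=\mu-\mathsf Ev\in\F_{T+1}$ and $z^*=e^{-\zeta/2}$. By \eqref{eq:ell}, $|H_r(z^*)|=B_T/4$. By Lemma~\ref{lem:basic}(c), $|H_r|\le Ce^{-T/(2\tau)}$ on the right half-plane. Hence $\tau\ge\tau_0$ in all cases. Part (i) now follows from Theorems~\ref{thm:logit}(iii) and \ref{thm:pole}(i).

For (ii), put $\epsilon=\frac12\log(K\rho)>0$. Let $a^*$ maximize $U_T-V_T$, and let $J=\{e^{a/2}:|a-a^*|\le\epsilon\}$. We have $\|r^\sharp\|_\infty\le1+\|v\|_\infty$ and $|U_T'-V_T'|\le T$. So, on $J$,
\[
|H_r(e^{a/2})|\le(1+\|v\|_\infty)\,e^{V_T(a)-U_T(a)}\le K_T^{-1}e^{\epsilon T+o(T)}=(\rho e^{-\epsilon}+o(1))^T .
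\]
Let $\omega$ be the harmonic measure of $J$, seen from $z^*$, in the half-plane slit along $J$. Set $\omega=1$ if $z^*\in J$. Since $a^*,\zeta\in[-M,M]$, we have $\omega\ge\omega_0$ for some $\omega_0>0$ that depends only on $M$ and $\epsilon$. Subharmonicity of $\log|H_r|$ gives
\[
\log\rho\le\omega(\log\rho-\epsilon)-\frac{1-\omega}{2\tau}+o(1).
\]
Together with $\tau\ge\tau_0$, this yields $\omega_0\epsilon\le1/(2\tau_0)-1/(2\tau)$. Therefore $\tau^*>\tau_0$.

\medskip\noindent\textbf{Step 3 (Part (iii)).}
Translate $\alpha$ so that $\eta=0$. With the logistic $\nu$, the $\varphi_k$ are Legendre polynomials and $S_T$ is uniform under $\P_\nu$. By \eqref{eq:durr} and Stirling's formula, for $g\in\F_T$,
\begin{equation}\label{eq:diag}
\E_\nu(g^\sharp)^2=\sum_{k\le T}\frac{\langle g,\varphi_k\rangle_\nu^2}{\lambda_{k,T}},\qquad
\log\frac1{\lambda_{k,T}}=T\,I(k/T)+O(\log T).
\end{equation}
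For the lower bound, Step 2 lets us assume that $s_\Delta<1$. Take $s\in(s_\Delta,1)$ and $k=\lfloor sT\rfloor$. The eigenvalues decrease in $k$. For $v$ as in \eqref{eq:lin}, \eqref{eq:diag} therefore gives
\[
e_k\le\|\mu-\mathsf Ev\|_\nu+\lambda_{k,T}^{1/2}\|v\|_\infty .
\]
By \eqref{eq:eT}, it follows that $\rho^s\le\max\{e^{-1/(2\tau)},e^{-I(s)/2}\}$. The second entry is smaller than $\rho^s$, so $\tau\ge\tau_0/s$. Now let $s\downarrow s_\Delta$.

For the upper bound, take $s<s_\Delta$ and use the sample mean of the $T$-period weights of $\sum_{k\le sT}c_k\varphi_k$. Its bias is at most $\rho^{sT}e^{o(T)}$ by \eqref{eq:eT}. For $1\le k\le sT$, put $T_k=\lceil k/s\rceil\le T$. The $T$-period weights of $\varphi_k$ are averages of its $T_k$-period weights. By \eqref{eq:diag}, they are bounded by
\[
\{(T_k+1)/\lambda_{k,T_k}\}^{1/2}=\exp\{kI(s)/(2s)+o(k)\}.
\]
Since $|c_k|\le\rho^{k-1}$ and $I(s)<2s\log(1/\rho)$, the weights of the estimator are bounded uniformly in $T$. So $\tau^*\le\tau_0/s$, and we let $s\uparrow s_\Delta$. \qed

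\subsection{Proof of Theorem~\ref{thm:prior}}

Let $m_t=\E_\alpha\xi_t=\tanh((\alpha+\eta_t)/2)$ and $m=2\mu(\alpha)-1=\tanh((\alpha+\zeta)/2)$. The addition formula for $\tanh$ reads $m=m_t+\theta_t-\theta_tm_tm$. Iterating it over $t=1,\dots,T$ and using conditional independence gives
\begin{equation}\label{eq:newton}
\mu(\alpha)-\E_\alpha v_T=\frac m2\prod_{t=1}^T(-\theta_tm_t).
\end{equation}
This proves the bias formula. With $\bar\theta=\tanh(\Delta/2)$, we also have $|2v_T-1|\le(1+\bar\theta)/(1-\bar\theta)=e^\Delta$.

The right side of \eqref{eq:newton} vanishes at $-\eta_1,\dots,-\eta_T,-\zeta$, counted with multiplicity. Interpolating $\mu$ from $\F_T$ is the same as interpolating $\mu D_T$ by a polynomial of degree at most $T$ in $u$. So $\E_\alpha v_T$ is the unique Hermite interpolant of $\mu$ at these $T+1$ nodes, and its weights are $\E[v_T\,|\,S_T]$.

For a prior on $T+1$ distinct points, the projection $g_T$ is the interpolant at those points. With Lemma~\ref{lem:proj}, this proves the claim for distinct nodes.

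In general, perturb the nodes to make them distinct. The interpolants converge to the Hermite interpolant as the perturbation vanishes. For a fixed perturbation, convolve the discrete prior with a normal distribution of small variance. As this variance tends to zero, the normal equations for $g_T$ converge to those of the discrete prior, which are nonsingular. Hence $w_T$ converges as well. \qed

\end{document}
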